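# Linear Reinforcement Learning with Nearly Round Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning with a linear optimal action-value function is exponentially hard in general. Jia, Jia, Madeka and Foster gave efficient algorithms when the action sets are balls. We ask how round the sets have to be. Let every state have its own convex action set in $\mathbb R^d$, lying between two concentric balls whose radii depend on the step and have ratio $1+\gamma$. For small target error and small $\gamma\le\min\{d/H,H/d\}$, we show that learning from total rewards over horizon $H$ takes $\exp(\Theta(\sqrt{\gamma dH}))$ trajectories, up to polynomial factors. Polynomial learning therefore ends at $\gamma=\tilde\Theta(1/(dH))$. If features and individual rewards are also observed, the threshold moves to $\tilde\Theta(1/d)$, so the two kinds of feedback are exponentially separated.

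**Keywords:** Markov Decision Process, Linear Realizability, Trajectory Feedback

## 1 Introduction

A basic model of Reinforcement Learning (RL) in large state spaces assumes that the optimal action-value function $Q^*$ is linear in $d$ features. This alone does not permit sample-efficient learning (Weisz et al., 2021). Jia et al. (2023) proposed a geometric remedy: let the learner move the feature vector in every direction at every state. They obtained polynomial sample complexity from total rewards in two cases. In the first, all states at a step share one convex action set, and the cost is quadratic in the ratio $B$ of its outer and inner radii. In the second, the sets vary with the state but are exact balls, and the unknown parameters have equal norms. They left open the case of convex sets that vary with the state.

We ask a quantitative question: *how far from a ball can state-dependent action sets be before learning becomes hard?* Write $B=1+\gamma$. The quadratic dependence on $B$ suggests that constant $\gamma$ is harmless. Treating the distortion as misspecification suggests instead that any $\gamma>0$ limits the attainable accuracy.

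Neither is correct. There is an inverse-polynomial threshold below which every accuracy $\epsilon$ is attainable at polynomial cost. Above it the cost is superpolynomial, although every action set still contains a full ball. The table gives the largest $\gamma$ that permits polynomial sample complexity, up to logarithmic factors, when $d$ and $H$ are polynomially related.

| Feedback | Every $\epsilon$ | Small constant $\epsilon$ |
|---|---|---|
| Action sets and total reward | $1/(dH)$ | $1/\sqrt{dH}$ |
| Also features and individual rewards | $1/d$ | $1/\sqrt d$ |

We also determine how fast the cost grows beyond these thresholds. For total rewards, our bounds match up to a constant in the exponent whenever $\gamma H\le d$. They are attained by an algorithm, RoundRL, that collects one batch of open-loop trajectories and then solves linear programs. For individual rewards, the bounds match up to one logarithmic factor in the exponent.

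### 1.1 Organization of the Paper

Section 2 defines the model and Section 3 discusses earlier work. Sections 4.1 and 4.2 treat the two kinds of feedback. Section 4.3 lets the size of the action sets vary along with their shape. Section 5 concludes, and the appendices contain the proofs.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean norm and $B_2(\rho)$ for the centered ball of radius $\rho$ in $\mathbb R^d$. For sequences of vectors, $\langle z,v\rangle=\sum_h\langle z_h,v_h\rangle$ and $\|v\|_{2,1}=\sum_h\|v_h\|$. We set $v/\|v\|=0$ when $v=0$. Constants in $O(\cdot)$ are absolute, and $\mathrm{poly}$ denotes a fixed polynomial in $d,H,1/\epsilon,\log(1/\delta)$.

## 2 Background

### 2.1 Preliminaries

We consider a Markov Decision Process (MDP) with disjoint layers of states $\mathcal S_1,\dots,\mathcal S_H$. State $s$ has a compact convex action set $\mathcal A(s)\subset\mathbb R^d$. The initial state, transitions and rewards $R_1,\dots,R_H$ may be random, with unknown laws. Put $R=\sum_hR_h$.

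A policy $\pi$ maps states to actions, possibly at random, and has value $V^\pi=\mathbb E^\pi R$. The optimal value functions satisfy

$$Q_h^*(s,a)=\mathbb E[R_h+V^*_{h+1}(s_{h+1})\mid s,a],\qquad V_h^*(s)=\max_{a\in\mathcal A(s)}Q_h^*(s,a),$$

with $V^*_{H+1}=0$. Let $V^*=\mathbb EV_1^*(s_1)$. A policy is $\epsilon$-optimal if $V^*-V^\pi\le\epsilon$.

### 2.2 Our problem setting

As in Jia et al. (2023), an action is identified with the displacement it causes in feature space.

**Assumption 1 (Linear $Q^*$).** There are features $\varphi(s)\in\mathbb R^d$ and unknown $\theta_1^*,\dots,\theta_H^*$ with $Q_h^*(s,a)=\langle\varphi(s)+a,\theta_h^*\rangle$.

**Assumption 2 (Nearly Round Action Sets).** For a known $\gamma$, every state has a radius $\rho(s)>0$ with

$$B_2(\rho(s))\subset\mathcal A(s)\subset B_2((1+\gamma)\rho(s)).$$

Except in Section 4.3, $\rho(s)$ equals a known number $\rho_h$ on $\mathcal S_h$.

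**Assumption 3 (Boundedness).** We have $\|\varphi(s)+a\|\le1$ and $\|\theta_h^*\|\le1$. On every trajectory, $R_h\ge0$, $R\le1$ and $\sum_h\rho(s_h)\le1$.

Before each episode the learner selects a policy, which may use the current action set and its radius. Under **trajectory feedback**, the model of Jia et al., it then sees the action sets and radii that were visited, and the total reward $R$. Under **step feedback** it also sees every $\varphi(s_h)$ and $R_h$.

Throughout, $0<\gamma\le1/200$ and $0<\epsilon\le1/400$. Our results use the quantities

$$\alpha=\min\{\sqrt\gamma,\ \gamma/\epsilon\},\qquad \Gamma=H\log\big(1+\sqrt{\gamma d/H}\big),$$

$$\kappa_{\rm traj}=\min\{\alpha^2dH,\ \Gamma\},\qquad \kappa_{\rm step}=\min\{\alpha^2d,\ \Gamma\}.$$

Note that $\Gamma\le\sqrt{\gamma dH}$ always, and $\Gamma\ge\sqrt{\gamma dH}\log 2$ when $\gamma d\le H$.

## 3 Related Literature

The closest work is Jia et al. (2023), whose bounds for the two cases above are $\tilde O(H^3B^2d^2/\epsilon^2)$ and $\tilde O(H^5d^3/\epsilon^3)$. We start from their telescoped Bellman equation, and Section 4.3 borrows their grid search and radius doubling. For exact balls, $V_h^*(s)$ is linear in $(\varphi(s),\rho(s))$, so the problem belongs to the linear $Q^*/V^*$ class of Du et al. (2021). An arbitrarily small distortion can destroy this linearity. Duan and Wainwright (2024) use curvature of action sets to obtain fast rates, whereas our sets may have corners and flat faces.

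Weisz et al. (2021) and Wang et al. (2021) prove exponential lower bounds for linear $Q^*$, using finite action sets that are far from round. From Weisz et al. we take the idea of hiding one of many nearly orthogonal vectors while values decay geometrically. The new difficulty is that the learner can play an entire ball, while the construction controls only a shell of relative thickness $\gamma$.

The term $\gamma/\epsilon$ in $\alpha$ reflects the known trade-off for misspecified linear models (Du et al., 2020; Lattimore et al., 2020). Misspecification arguments leave an error floor proportional to $\gamma$. The terms $\sqrt\gamma$ and $\Gamma$, which do not depend on $\epsilon$, describe learning below that floor.

Learning from total rewards was studied by Efroni et al. (2021). Chen et al. (2025) separate it exponentially from learning with individual rewards, using a two-step problem with generalized linear rewards. Our separation holds with exactly linear $Q^*$ and comes from the length of the horizon.

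Our step-feedback algorithm eliminates candidates by average Bellman error, as in Jiang et al. (2017). Its analysis combines the tensor-power method, as used by Barvinok (2014), with the determinant potential from optimal design (Todd, 2016).

## 4 The RoundRL Algorithm and Its Limits

Define the support function $\sigma_s$ and the *distortion* $g_s$ by

$$\sigma_s(v)=\max_{a\in\mathcal A(s)}\langle a,v\rangle=\rho(s)\big(\|v\|+g_s(v)\big).$$

The learner can evaluate $g_s$ at every visited state. Lemma 6 shows that

$$0\le g_s(v)\le\gamma\|v\|,\qquad |g_s(v)-g_s(v')|\le\beta\|v-v'\|,\qquad \beta:=\sqrt{3\gamma}<\tfrac18. \tag{1}$$

A *probe* is a sequence $z\in B_2(1)^H$. Its policy $\pi_z$ plays $a_h=\rho_hz_h$ regardless of the state. We write $\mathbb E^z$ for expectation under $\pi_z$, and $\hat{\mathbb E}^z$ for the average over $M$ trajectories of $\pi_z$. The *greedy policy* for a sequence $v$ maximizes $\langle a,v_h\rangle$ over $\mathcal A(s_h)$.

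### 4.1 Trajectory Feedback

#### 4.1.1 Intuition and key ideas

Put $w_h=\rho_h\theta_h^*$. Telescoping the Bellman equation (Lemma 7) gives

$$\mathbb E^z\Big[R+\sum_hg_{s_h}(w_h)\Big]=V^*-\|w\|_{2,1}+\langle z,w\rangle. \tag{2}$$

**Correcting the return.** The corrected return in (2) is affine in the probe, but the correction involves the unknown $w$. We substitute an estimate, refit, and repeat. By (1), an estimation error $e$ causes a bias of at most $\beta\|e\|_{2,1}$.

**Probing many steps together.** A random probe on $m$ steps typically has inner product at least of order $\|e\|_{2,1}/\sqrt{dm}$ with the error $e$ on those steps. The best of $\exp(k)$ probes gains a factor $\sqrt k$. The signal therefore beats the bias, and refitting contracts the error, once $k\gtrsim\gamma dm$.

**Choosing the block length.** We solve blocks of $m$ steps backwards. Each block may double the accumulated error, so the total cost is $\exp(O(\gamma dm+H/m))$. Balancing the two terms gives the exponent $\sqrt{\gamma dH}$.

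#### 4.1.2 Algorithm and Sample Complexity

Call a finite set $Z$ of probes supported on a block $I$ a *$t$-design* if $\max_{z\in Z}\langle z,e\rangle\ge t\|e\|_{2,1}$ for every $e$ supported on $I$.

> **Algorithm 1: RoundRL.** Input: $m,t,T,M$.
> 1. Split the steps into $\lceil H/m\rceil$ consecutive blocks of length at most $m$. Draw a $t$-design $Z_I$ for each block $I$ (Lemma 8).
> 2. For each $I$ and $z\in Z_I$, run $\pi_z$ and $\pi_{-z}$ for $M$ episodes each. Define
> $$y_z(v)=\tfrac12\big(\hat{\mathbb E}^z-\hat{\mathbb E}^{-z}\big)\Big[R+\sum_{h>\min I}g_{s_h}(v_h)\Big].$$
> 3. Set $\hat w=0$. For each block $I$, from last to first, repeat $T$ times:
> $$\hat w_I\leftarrow\operatorname*{arg\,min}_{v\in(\mathbb R^d)^I}\ \max_{z\in Z_I}\big|\langle z,v\rangle-y_z(\hat w)\big|.$$
> 4. Output the greedy policy for $\hat w$.

**Theorem 1.** *Under Assumptions 1–3 and trajectory feedback, Algorithm 1 with suitable inputs returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using $\mathrm{poly}\cdot\exp(O(\kappa_{\rm traj}))$ trajectories.*

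Each update is a linear program. Given linear maximization over the observed action sets, the running time has a bound of the same form.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose $k=c\min\{\kappa_{\rm traj},d\}\ge10\log(2dH)$. Under trajectory feedback, every learner that uses at most $e^{k/2}$ trajectories fails, with probability greater than $1/2$, to return an $\epsilon$-optimal policy on some MDP satisfying Assumptions 1–3. This holds even when the transitions are deterministic and known, the features are known, the action sets are known and centrally symmetric, and every $\|\theta_h^*\|=1$.*

If $k<10\log(2dH)$, then $e^k$ is itself polynomial. Hence the sample complexity is $\exp(\Theta(\kappa_{\rm traj}))$ up to polynomial factors whenever $\gamma H\le d$. If also $\gamma d\le H$ and $\epsilon\le\sqrt\gamma$, it is $\exp(\Theta(\sqrt{\gamma dH}))$ up to polynomial factors.

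**Proof Sketch of Theorem 2.** At each step after an initial block, we place about $e^k$ candidate parameters at mutual distance of order $\sqrt\gamma$. This spacing lets the action set have a separate spike, of any height up to $\gamma$, in each candidate direction. For all but a few candidates, a block of $m$ actions contributes a candidate-dependent reward of relative size $O(\sqrt{\gamma k/(dm)})$. The spikes of the next block cancel it exactly. If $k\ll\gamma dm$, that next block needs only half the total radius. After order $k$ blocks, the uncancelled signal is exponentially small. The blocks fit in the horizon when $k^2\ll\gamma dH$. Appendix B gives the full proof.

### 4.2 Step Feedback

#### 4.2.1 Intuition and key ideas

The cancellation above takes many steps, and individual rewards expose it. With step feedback we can test each Bellman equation separately. Apart from the distortion, each test is linear in $2d$ quantities, so the effective dimension falls from $dH$ to $2d$. Two candidates that are far apart determine a probe on which their predictions differ at some step. We keep running such probes until the surviving candidates are all close together.

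#### 4.2.2 Algorithm and Sample Complexity

With terms of index $H+1$ read as zero, define

$$\mathcal E_{z,h}(\theta)=\hat{\mathbb E}^z\big[\langle\varphi(s_h)+a_h,\theta_h\rangle-R_h-\langle\varphi(s_{h+1}),\theta_{h+1}\rangle-\sigma_{s_{h+1}}(\theta_{h+1})\big].$$

> **Algorithm 2: Step-RoundRL.** Input: $\eta,M$.
> 1. Set $\mathcal V=B_2(1)^H$.
> 2. While some $\theta,\theta'\in\mathcal V$ satisfy $\sum_h\rho_h\|\theta_h-\theta_h'\|>\epsilon/4$:
>    - Set $z_h=(\theta_h-\theta_h')/\|\theta_h-\theta_h'\|$. Run $\pi_z$ and $\pi_{-z}$ for $M$ episodes each.
>    - Keep only those $\vartheta\in\mathcal V$ with $|\mathcal E_{\pm z,h}(\vartheta)|\le\eta$ for both signs and all $h$.
> 3. Output the greedy policy for any element of $\mathcal V$.

**Theorem 3.** *Under Assumptions 1–3 and step feedback, the better of Algorithms 1 and 2 returns an $\epsilon$-optimal policy with probability at least $1-\delta$, using $\mathrm{poly}\cdot\exp(O(\kappa_{\rm step}\log(1/\alpha)))$ trajectories. In particular, the cost is polynomial for $\gamma=O(1/d)$, whatever the horizon and accuracy.*

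**Theorem 4.** *Theorem 2 holds under step feedback with $k=c\,\kappa_{\rm step}$.*

**Remark.** Take $\epsilon=1/400$, $\gamma=\epsilon/\sqrt d$ and $H=\lceil d^{3/2}\rceil$. Then $\kappa_{\rm step}\le1$ and $\kappa_{\rm traj}=\Theta(d)$. The same class of MDPs needs $d^{O(1)}$ trajectories with step feedback and $e^{\Theta(d)}$ with trajectory feedback.

### 4.3 State-Dependent Radii

Now let both the shape and the radius depend on the state. We impose the equal-norm condition that Jia et al. use for exact balls.

**Theorem 5.** *Suppose Assumptions 1–3 hold with arbitrary radii $\rho(s)$, that $\|\theta_1^*\|=\dots=\|\theta_H^*\|$, and that $\gamma\le1/(12d)$. Under trajectory feedback, an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ using $\mathrm{poly}\cdot\exp(12\gamma dH)$ trajectories.*

The instances of Theorem 2 have equal norms. The threshold for learning to every accuracy is therefore $\tilde\Theta(1/(dH))$ in this setting too.

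## 5 Conclusion

Being able to explore every feature direction does not by itself make linear $Q^*$ tractable. State-dependent action sets must be close to balls, within about $1/(dH)$ for trajectory feedback and $1/d$ for step feedback.

Several gaps remain. The exponent in Theorem 2 is capped at order $d$, so the growth rate is not determined when $\kappa_{\rm traj}\gg d$. Theorems 3 and 4 differ by a factor $\log(1/\alpha)$ in the exponent. For state-dependent radii we have located the threshold, but not the growth rate beyond it. Finally, only Algorithm 1 has a running time guarantee.

## References

- A. Barvinok. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- F. Chen, Z. Jia, A. Rakhlin, T. Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.
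- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- Y. Duan, M. Wainwright. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233, 2024.
- Y. Efroni, N. Merlis, S. Mannor. Reinforcement learning with trajectory feedback. *AAAI*, 2021.
- Z. Jia, R. Jia, D. Madeka, D. Foster. Linear reinforcement learning with ball structure action space. *ALT*, 2023. arXiv:2211.07419.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
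- M. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.
- Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.
- G. Weisz, P. Amortila, C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021.

## Appendix A. Proof of Theorem 1

We begin with three lemmas. The first two allow state-dependent radii.

**Lemma 6.** *The bounds (1) hold.*

*Proof.* The first bound follows from Assumption 2. For the second, let $v\ne0$ and $u=v/\|v\|$, and let $x$ maximize $\langle x,v\rangle$ over $\mathcal A(s)/\rho(s)$. Then $\langle x,u\rangle\ge1$, so

$$\|x-u\|^2\le(1+\gamma)^2-2+1\le3\gamma.$$

Along any line with direction $e$, the function $g_s$ is a difference of Lipschitz convex functions. At almost every point of the line its derivative is $\langle x-u,e\rangle$, with $x$ and $u$ taken at that point. This is at most $\beta\|e\|$ in absolute value. Integrating proves the claim. ∎

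**Lemma 7.** *Every policy satisfies*

$$V^*-V^\pi=\mathbb E^\pi\sum_h\big(\sigma_{s_h}(\theta_h^*)-\langle a_h,\theta_h^*\rangle\big). \tag{3}$$

*If $\pi$ is greedy for $\theta$, then $V^*-V^\pi\le3\sum_h\mathbb E^\pi[\rho(s_h)]\,\|\theta_h-\theta_h^*\|$.*

*Proof.* The summand in (3) is $V_h^*(s_h)-Q_h^*(s_h,a_h)$. Its expectation is $\mathbb E^\pi[V_h^*(s_h)-R_h-V_{h+1}^*(s_{h+1})]$, and these terms telescope. If $a$ is greedy for $\theta_h$ and $a^*$ is greedy for $\theta_h^*$, then

$$\langle a^*-a,\theta_h^*\rangle\le\langle a^*-a,\theta_h^*-\theta_h\rangle\le2(1+\gamma)\rho(s_h)\|\theta_h-\theta_h^*\|.\qquad∎$$

**Lemma 8.** *Let $0<t\le1/2$ and let $I$ have at most $m$ steps. Draw probes whose components $z_h$, $h\in I$, are independent and uniform on the unit sphere. Then $(dm+\log(1/\delta))\exp(O(1+t^2dm))$ such probes form a $t$-design with probability at least $1-\delta$.*

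*Proof.* We claim that every fixed $e$ supported on $I$ satisfies

$$\Pr\big(\langle z,e\rangle\ge t\|e\|_{2,1}\big)\ge p:=\exp(-C(1+t^2dm))$$

for an absolute constant $C$.

Suppose first that $t^2d\ge1/4$. The standard estimate for spherical caps gives $\Pr(\langle z_h,e_h\rangle\ge t\|e_h\|)\ge\exp(-O(1+t^2d))$ for $t\le1/2$. Multiplying over $h$ proves the claim.

Otherwise, divide $I$ into at most $1+8t^2dm$ groups of size at most $1/(4t^2d)$. For a group $G$, the variable $X=\sum_{h\in G}\langle z_h,e_h\rangle$ is symmetric, and

$$\mathbb EX^2=\frac1d\sum_{h\in G}\|e_h\|^2\ge4t^2\Big(\sum_{h\in G}\|e_h\|\Big)^2.$$

Since $\mathbb E\langle z_h,e_h\rangle^4=3\|e_h\|^4/(d(d+2))$, we also have $\mathbb EX^4\le3(\mathbb EX^2)^2$. The Paley–Zygmund inequality gives $\Pr(X^2\ge\frac14\mathbb EX^2)\ge3/16$. Thus $X\ge t\sum_{h\in G}\|e_h\|$ with probability at least $3/32$. Multiplying over groups proves the claim.

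Now apply the net theorem (Blumer et al., 1989): for a class of VC dimension $v$, a sample of size $O(p^{-1}(v\log(2/p)+\log(1/\delta)))$ meets every member of probability at least $p$, except with probability $\delta$. Halfspaces in $\mathbb R^{dm}$ have $v=dm+1$. ∎

**Proof of Theorem 1.**

*Concentration.* Apply Lemma 8 with failure probability $\delta/(2H)$ per block. For a probe supported on $I$, the law of $s_h$ for $h\le\min I$ does not depend on the probe. So (2) gives $\mathbb E\,y_z(w)=\langle z,w\rangle$. The quantity averaged in $y_z(w)$ lies in $[0,2]$. For an accuracy $\eta$ chosen below, take $M=O(\eta^{-2}\log(2\sum_I|Z_I|/\delta))$. By Hoeffding's inequality, with probability $1-\delta/2$ all probes satisfy $|y_z(w)-\langle z,w\rangle|\le\eta$. We work on these events.

*One update.* Suppose $|y_z(\hat w)-y_z(w)|\le b$ on $Z_I$. Then $w_I$ has objective value at most $\eta+b$ in step 3, and so does the minimizer. The design property yields

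$$t\,\|\hat w_I^{\rm new}-w_I\|_{2,1}\le2\eta+2b. \tag{4}$$

The bounds (1) hold on every sampled trajectory. We may therefore always take $b=\beta\sum_{h>\min I}\|\hat w_h-w_h\|$, even though $\hat w$ depends on the data. By Lemma 7, it suffices to reach $\|\hat w-w\|_{2,1}\le\epsilon/3$. Below, $S$ denotes the total error of the blocks already processed.

*The bound $e^{O(\Gamma)}$ when $\gamma d\le H$.* We may assume $\gamma\ge1/(200dH)$, since raising $\gamma$ to this value changes $\nu=\sqrt{\gamma dH}$ by less than one. Set $t=4\beta\le1/2$ and $m=\min\{H,\lceil H/\nu\rceil\}$. There are $L\le\nu+1$ blocks, and $t^2dm\le96\nu$ because $\nu\le H$.

If the current block has error $E$, then (4) bounds its next error by $2\eta/t+(E+S)/2$. Initially $E\le1$, so after $T$ updates $E\le2^{-T}+4\eta/t+S$. The final total error is therefore at most $2^L(2^{-T}+4\eta/t)$. Take $T=L+\lceil\log_2(6/\epsilon)\rceil$ and $\eta=2^{-L}t\epsilon/24$. The number of trajectories is $\mathrm{poly}\cdot e^{O(\nu)}=\mathrm{poly}\cdot e^{O(\Gamma)}$.

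*The bound $e^{O(\Gamma)}$ when $\gamma d>H$.* Set $m=T=1$ and $t=\sqrt{H/d}\le1/2$. Then $t^2d=H\le\Gamma/\log2$. Here $b=\beta S$, so each step replaces $S$ by at most $(1+2\beta/t)S+2\eta/t$. Since $2\beta/t\le4\sqrt{\gamma d/H}$, the final error is at most $2He^{4\Gamma}\eta/t$. Take $\eta=t\epsilon e^{-4\Gamma}/(6H)$.

*The bound $e^{O(\alpha^2dH)}$.* If $\alpha=\sqrt\gamma$, then $\Gamma\le1+\alpha^2dH$ and the previous bounds suffice. If $\alpha=\gamma/\epsilon$, set $m=H$, $T=1$ and $t=\max\{6\alpha,1/(2\sqrt{dH})\}$. This is at most $1/2$ because $\alpha\le\sqrt\gamma$. Since $\hat w=0$ and $\sum_hg_{s_h}(w_h)\in[0,\gamma]$, we may take $b=\gamma/2$. With $\eta=t\epsilon/12$, inequality (4) gives error at most $\epsilon/3$. The cost is $\mathrm{poly}\cdot e^{O(\alpha^2dH)}$.

Choosing the cheaper set of inputs proves the theorem. ∎

## Appendix B. Proof of Theorems 2 and 4

One construction proves both theorems. Throughout, $c$ is sufficiently small. In both cases $k\le cd$ and $10\log(2dH)\le k\le c\Gamma\le cH\log(2d)$. In particular, $d$ and $H$ are at least $1/c$.

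**Blocks and scales.** Divide the steps into consecutive blocks $I_0,\dots,I_L$, of lengths $m_0=H-Lm$ and $m_1=\dots=m_L=m$, as follows.

| Case | $L$ | $m$ |
|---|---|---|
| Theorem 2, $\gamma d\le H$ | $\lceil k\rceil+1$ | $\lfloor H/(2L)\rfloor$ |
| Theorem 2, $\gamma d>H$ | $\lfloor H/2\rfloor$ | $1$ |
| Theorem 4 | $H-1$ | $1$ |

Put $r_0=4/5$ and $r_\ell=\sqrt{2\gamma}$ for $\ell\ge1$. Define

$$\tau_\ell=12\sqrt{\frac{k}{dm_\ell}},\qquad\lambda_0=6\epsilon,\qquad\lambda_{\ell+1}=\frac{2r_\ell\tau_\ell}{\gamma}\lambda_\ell, \tag{5}$$

and set $\rho_h=\lambda_\ell/m_\ell$ for $h\in I_\ell$. For $\ell\ge1$, the ratio $\lambda_{\ell+1}/\lambda_\ell$ is a fixed number $q\le34\sqrt{k/(\gamma dm)}$. We check that $q\le1/2$ and $q^{L-1}\le e^{-k}$.

- In Theorem 2 with $\gamma d\le H$, we have $k\le c\sqrt{\gamma dH}\le cH$. So $m\ge H/(12k)$, $q\le118c\le1/e$, and $L-1\ge k$.
- In Theorem 4 with $\gamma d\le H$, we have $k\le c\gamma d\le cH$. So $q\le34\sqrt c\le1/e$ and $L-1\ge k$.
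- If $\gamma d>H$, put $y=\sqrt{\gamma d/H}>1$. Then $k\le cHy$, so $q\le34\sqrt{c/y}\le\frac12(1+y)^{-1/2}$. Since $L-1\ge H/4$, we get $q^{L-1}\le e^{-\Gamma/8}\le e^{-k}$.

We have $m_0\ge H/2$ in Theorem 2 and $m_0=1$ in Theorem 4. In either case $k\le2c\gamma^2dm_0/\epsilon^2$, which gives $\lambda_1\le116\sqrt{2c}\le1/60$. Also $\lambda_0\le1/60$. Consequently

$$\sum_h\rho_h\le\lambda_0+2\lambda_1\le\frac1{20},\qquad\lambda_L\le\frac{e^{-k}}{60},\qquad\tau_0\le\frac14. \tag{6}$$

**The hidden vectors.** Let $N=\lfloor e^k\rfloor$, and let $\mathbf e_1$ be the first basis vector. Given vectors $v_{h,j}$ for $h\le H$ and $1\le j\le N$, define

$$D_{\ell,j}(x)=\frac1{m_\ell}\sum_{h\in I_\ell}\langle x_h,v_{h,j}\rangle.$$

**Lemma 9.** *There are unit vectors $v_{h,j}$ orthogonal to $\mathbf e_1$ such that:*

1. *$\langle v_{h,i},v_{h,j}\rangle\le1/2$ for all $h$ and $i\ne j$;*
2. *for every $\ell$ and every $x\in B_2(2)^H$, at most $2dm_\ell$ indices $j$ have $|D_{\ell,j}(x)|>\tau_\ell$.*

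*Proof.* Give each vector independent entries $\pm1/\sqrt{d-1}$ in its last $d-1$ coordinates. By Hoeffding's inequality, property 1 fails with probability at most $HN^2e^{-(d-1)/8}\le e^{3k-d/16}<1/2$.

Fix $\ell$ and put $n=(d-1)m_\ell$. Let $\xi_j\in\{\pm1\}^n$ list the signs of $(v_{h,j})_{h\in I_\ell}$. A sum $Y$ of $n$ independent signs satisfies $\mathbb Ee^{Y^2/(4n)}\le\sqrt2$. So for any set $J$ of $n$ indices, Markov's inequality gives

$$\Pr\Big(\Big\|\sum_{j\in J}\xi_j\Big\|>4n\sqrt k\Big)\le2^{n/2}e^{-4kn}.$$

There are at most $e^{kn}$ such sets. The probability that this event occurs for some $J$ and $\ell$ is thus at most $He^{-2k}<1/2$. Fix vectors that avoid both failures.

By Cauchy–Schwarz, the average of $D_{\ell,j}(x)$ over any $n$ indices has absolute value at most

$$\frac{2\sqrt{m_\ell}\cdot4n\sqrt k}{n\,m_\ell\sqrt{d-1}}\le\tau_\ell.$$

Hence fewer than $n$ indices have $D_{\ell,j}(x)>\tau_\ell$, and fewer than $n$ have $D_{\ell,j}(x)<-\tau_\ell$. ∎

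**The MDPs.** We construct $\mathcal M_1,\dots,\mathcal M_N$, which differ only in their rewards. For $h\in I_\ell$, define the unit vector

$$\theta_{h,j}=\sqrt{1-r_\ell^2}\,\mathbf e_1+r_\ell v_{h,j}.$$

Write $x_h=a_h/\rho_h$. The state is the history $s_h=(x_1,\dots,x_{h-1})$, so transitions are deterministic. For states in block $0$, put $f_j(s)=0$. For states in block $\ell\ge1$, put

$$f_j(s)=\frac\gamma2\Big(1+\operatorname{clip}\big(D_{\ell-1,j}(x)/\tau_{\ell-1}\big)\Big)\in[0,\gamma],$$

where clip is the projection onto $[-1,1]$. This uses only actions recorded in $s$. The action set at a state $s$ of step $h$ is

$$\mathcal A(s)=\rho_h\operatorname{conv}\Big(B_2(1)\cup\{\pm(1+f_i(s))\theta_{h,i}:1\le i\le N\}\Big).$$

It is centrally symmetric and satisfies Assumption 2, so $\|x_h\|\le2$. Moreover,

$$\sigma_s(\theta_{h,j})=\rho_h(1+f_j(s)). \tag{7}$$

In block $0$ this is clear. In later blocks, Lemma 9 gives $0\le\langle\theta_{h,i},\theta_{h,j}\rangle\le1-\gamma$ for $i\ne j$. Every other spike therefore contributes at most $\rho_h(1+\gamma)(1-\gamma)<\rho_h$.

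The rewards of $\mathcal M_j$ are

$$R_h=\rho_h\big(2+\langle x_h,\theta_{h,j}\rangle\big)+\rho_{h+1}\big(1-f_j(s_{h+1})\big)\qquad(h<H),$$

$$R_H=\tfrac14+\rho_H\langle x_H,\theta_{H,j}\rangle+U,\qquad U\sim\mathrm{Unif}[-\tfrac18,\tfrac18].$$

By (6), they are nonnegative and their sum is at most $1/4+1/2$.

**Realizability.** Let $b_H=1/4$ and $b_h=b_{h+1}+2\rho_h+2\rho_{h+1}$. We claim that $Q_h^*(s,a)=b_h+\langle a,\theta_{h,j}\rangle$ in $\mathcal M_j$. This holds for $h=H$. If it holds at $h+1$, then (7) gives

$$V^*_{h+1}(s_{h+1})=b_{h+1}+\rho_{h+1}(1+f_j(s_{h+1})),$$

and adding $R_h$ proves it at $h$.

Thus Assumption 1 holds with $\theta_h^*=\theta_{h,j}$ and $\varphi(s)=b_h\mathbf e_1/\sqrt{1-r_\ell^2}$ for $h\in I_\ell$. These features do not depend on $j$. Since $b_h\le9/20$, we have $\|\varphi(s)+a\|\le3/4+1/10$, and Assumption 3 holds.

**A policy is good for few indices.** Fix $\pi$ and let $\bar x_h=\mathbb E^\pi x_h$, which does not depend on $j$. In block $0$ we have $\|\bar x_h\|\le1$. All summands in (3) are nonnegative, so keeping only block $0$ shows that in $\mathcal M_j$,

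$$V^*-V^\pi\ge\lambda_0\Big(1-\frac35-\frac45D_{0,j}(\bar x)\Big).$$

By Lemma 9 and (6), this is at least $\lambda_0/5>\epsilon$ for all but $2dH$ indices $j$.

**An episode tests few indices.** Let $J(x)$ be the set of $j$ with $|D_{\ell,j}(x)|>\tau_\ell$ for some $\ell$. Lemma 9 gives $|J(x)|\le2dH$.

Define a reference MDP $\mathcal M_0$ with the same states, features and action sets. Its rewards are obtained by replacing $v_{h,j}$ and the clip term by zero in the reward formulas. It need not satisfy Assumption 1. For a fixed action sequence $x$ and fixed $U$, the total rewards in $\mathcal M_j$ and $\mathcal M_0$ differ by

$$\sum_{\ell=0}^{L-1}\Big(\lambda_\ell r_\ell D_{\ell,j}-\frac{\gamma\lambda_{\ell+1}}2\operatorname{clip}(D_{\ell,j}/\tau_\ell)\Big)+\lambda_Lr_LD_{L,j}. \tag{8}$$

If $j\notin J(x)$, each term of the sum vanishes by (5). The last term has absolute value at most $e^{-k}/30$ by (6). Shifting $U$ by $u$ changes its law by at most $4|u|$ in total variation. The observed total rewards are therefore within total variation distance $e^{-k}$.

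In Theorem 4 every block is a single step. The $\ell$-th term of the sum in (8) is then exactly the difference in $R_{\ell+1}$. So $R_1,\dots,R_{H-1}$ agree in the two MDPs, and the same total variation bound holds for the whole reward vector.

**Completing the proof.** Consider a learner that uses $n\le e^{k/2}$ episodes, with action sequences $x^1,\dots,x^n$ and output $\hat\pi$. Couple its runs on $\mathcal M_j$ and $\mathcal M_0$ using the same internal randomness. While the observations agree, the next action sequence is the same in both runs. Hence

$$\Pr\nolimits_j(\text{success})\le\Pr\nolimits_0(\hat\pi\text{ is }\epsilon\text{-optimal in }\mathcal M_j)+\sum_{i=1}^n\Pr\nolimits_0\big(j\in J(x^i)\big)+ne^{-k}.$$

The average over $j$ is at most

$$\frac{2dH(n+1)}N+ne^{-k}\le9dH\,e^{-k/2}<\frac12.$$

The learner therefore fails with probability greater than $1/2$ on some $\mathcal M_j$. ∎

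## Appendix C. Proof of Theorem 3

The following lemma will bound the number of rounds.

**Lemma 10.** *Let $0<\omega\le1/4$. Suppose $\chi_i,f_i\in\mathbb R^n$, $1\le i\le T$, satisfy $\|\chi_i\|\le2$, $\|f_i\|\le F$, $\langle f_i,\chi_i\rangle=1$, and $|\langle f_i,\chi_j\rangle|\le\omega$ for $j<i$. With $p=\lceil12\omega^2n\rceil+3$,*

$$T\le\omega^{-2p}\log_2\big(1+24(2F/\omega)^{2p}\big).$$

*Proof.* The tensors $y_i=\chi_i^{\otimes p}$ and $f_i^{\otimes p}$ lie in the space of symmetric tensors, whose dimension is

$$D=\binom{n+p-1}{p}\le\big(e(1+n/p)\big)^p\le(2\omega^2)^{-p}.$$

On this space define

$$\Sigma_i=\lambda I+\sum_{j\le i}\Big(1-\frac1{2D}\Big)^{i-j}y_jy_j^\top,\qquad\lambda=\frac{F^{-2p}}{12}.$$

The weights sum to at most $2D$, so

$$\langle f_i^{\otimes p},\Sigma_{i-1}f_i^{\otimes p}\rangle\le\tfrac1{12}+2D\omega^{2p}\le\tfrac13.$$

Since $\langle f_i^{\otimes p},y_i\rangle=1$, Cauchy–Schwarz gives $y_i^\top\Sigma_{i-1}^{-1}y_i\ge3$. We also have $\Sigma_i\succeq(1-\frac1{2D})(\Sigma_{i-1}+y_iy_i^\top)$ and $(1-\frac1{2D})^D\ge1/2$. Hence $\det\Sigma_i\ge2\det\Sigma_{i-1}$.

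On the other hand, $\Sigma_T\preceq(\lambda+2D\cdot4^p)I$. So $2^T\le(1+24D(2F)^{2p})^D$, and $D\le\omega^{-2p}$ finishes the proof. ∎

**Proof of Theorem 3.** Theorem 1 gives the bound $\mathrm{poly}\cdot e^{O(\Gamma)}$. It remains to show that Algorithm 2 costs $\mathrm{poly}\cdot\exp(O(\alpha^2d\log(1/\alpha)))$. Set

$$t=\max\Big\{\min\{\beta,4\gamma/\epsilon\},\ \frac1{8\sqrt d}\Big\}\le\frac18,\qquad\eta=\frac{t\epsilon}{16H}.$$

Let $T_0$ be the bound of Lemma 10 for $n=2d$, $\omega=2t$ and $F=1/\eta$, rounded up. Either $t=1/(8\sqrt d)$ or $\alpha\le t\le4\alpha$, so $T_0\le\mathrm{poly}\cdot\exp(O(\alpha^2d\log(1/\alpha)))$. We stop the algorithm after at most $HT_0+1$ rounds.

*Concentration.* For a round with probe $z$, put

$$\phi_h(z)=\tfrac12\big(\hat{\mathbb E}^z-\hat{\mathbb E}^{-z}\big)\varphi(s_h),\qquad\chi_h(z)=\big(\phi_h(z)+\rho_hz_h,\ \phi_{h+1}(z)\big)\in\mathbb R^{2d}.$$

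Assumption 3 gives $\|\chi_h(z)\|\le2$. Given the past, $\mathcal E_{\pm z,h}(\theta^*)$ and $\phi_1(z)$ are averages of independent bounded variables with mean zero. Take $M=O(d\eta^{-2}\log(dHT_0/\delta))$. By Hoeffding's inequality, with probability $1-\delta$ every round has $|\mathcal E_{\pm z,h}(\theta^*)|\le\eta$ for all $h$, and $\|\phi_1(z)\|\le\eta$.

On this event $\theta^*$ stays in $\mathcal V$. If the loop ends, Lemma 7 shows that the output is $\epsilon$-optimal.

*Number of rounds.* Consider a round with witnesses $\theta,\theta'$ and probe $z$. Put

$$u=\theta-\theta',\qquad\Delta=\sum_h\rho_h\|u_h\|>\epsilon/4,\qquad f_h=(u_h,-u_{h+1}).$$

Let $z'$ be an earlier probe. Both witnesses passed its tests, so

$$\tfrac12\big|\mathcal E_{z',h}(\theta)-\mathcal E_{z',h}(\theta')-\mathcal E_{-z',h}(\theta)+\mathcal E_{-z',h}(\theta')\big|\le2\eta.$$

In this expression the rewards cancel, and so do the norm terms in $\sigma_{s_{h+1}}$. What remains is $\langle f_h,\chi_h(z')\rangle$ and the distortion terms. By (1),

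$$|\langle f_h,\chi_h(z')\rangle|\le b_h:=2\eta+\rho_{h+1}\min\{\beta\|u_{h+1}\|,\gamma\}.$$

These bounds satisfy $\sum_hb_h\le2H\eta+\min\{\beta\Delta,\gamma\}\le\frac32t\Delta$. For the new probe, telescoping gives

$$\sum_h\langle f_h,\chi_h(z)\rangle=\langle u_1,\phi_1(z)\rangle+\Delta\ge\Delta-2\eta\ge\tfrac34\Delta.$$

So some $h$ has $\langle f_h,\chi_h(z)\rangle\ge b_h/(2t)\ge\eta/t$. Assign the round to this $h$.

The vector $f_h/\langle f_h,\chi_h(z)\rangle$ has norm at most $2\sqrt2\,t/\eta\le1/\eta$. Its inner product with $\chi_h(z)$ is one, and its inner product with every earlier $\chi_h(z')$ is at most $2t$ in absolute value. By Lemma 10, at most $T_0$ rounds are assigned to each step. The loop therefore ends within $HT_0$ rounds, each using $2M$ trajectories. ∎

## Appendix D. Proof of Theorem 5

We may assume $\gamma\ge1/(200dH)$. Put $\eta=\beta\epsilon/(96H)$. For $\theta\in B_2(1)^H$, the learner can compute from each trajectory the quantity

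$$Y_\theta=R+\sum_h\big(\sigma_{s_h}(\theta_h)-\langle a_h,\theta_h\rangle\big)\in[0,4].$$

By (3), $\mathbb E^\pi Y_{\theta^*}=V^*$ for every policy.

**Candidates.** For each multiple $\xi$ of $\eta/2$ in $[0,1]$, let $\mathcal F_\xi$ be the $H$-fold product of an $\eta/2$-net of the sphere of radius $\xi$. We can arrange $\log|\mathcal F_\xi|=O(dH\log(1/\eta))$. Because the true norms are equal, some $\mathcal F_\xi$ contains a $\theta^\circ$ with $\max_h\|\theta_h^\circ-\theta_h^*\|\le\eta$. Then $|Y_{\theta^\circ}-Y_{\theta^*}|\le3\eta$. We run the procedure below for every $\xi$, and analyze it for this one.

**Testing a policy $\pi$ at step $h$.** Follow $\pi$ before step $h$. At steps $i\ge h$, play $a_i=\rho(s_i)z_i$, with the $z_i$ independent and uniform on $\{\pm d^{-1/2}\}^d$. For $u\in B_2(1)^H$, define

$$W_u=\prod_{i\ge h}\prod_{l=1}^d\big(1+2\beta d\,u_{i,l}z_{i,l}\big).$$

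Since $2\beta\sqrt d\le1$, this is the density of a product distribution under which $z_i$ has mean $2\beta u_i$. Moreover, $\mathbb EW_u^2\le\exp(4\beta^2dH)=\exp(12\gamma dH)$. Put

$$G(\theta,u)=\mathbb E\big[(W_u-W_{-u})Y_\theta\big].$$

For every pair $\theta,\theta'\in\mathcal F_\xi$, estimate $G(\theta,u)$ within $\eta$ at $u_i=(\theta_i'-\theta_i)/\|\theta_i'-\theta_i\|$. The variances are at most $64e^{12\gamma dH}$. By the median-of-means estimator and a union bound, one batch of $\mathrm{poly}\cdot e^{12\gamma dH}$ trajectories suffices for all pairs, with failure probability $\delta/\mathrm{poly}$. Discard $\theta$ if one of its estimates exceeds $7\eta$.

Each $G(\theta,u)$ is a difference of expectations of $Y_\theta$ under two policies. Thus $|G(\theta^\circ,u)|\le6\eta$, and $\theta^\circ$ survives.

Let $\theta$ be any survivor, and put $e=\theta^\circ-\theta$ and $u_i=e_i/\|e_i\|$. Since $\|\theta_i\|=\|\theta_i^\circ\|$,

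$$Y_\theta-Y_{\theta^\circ}=\sum_i\Big(\langle a_i,e_i\rangle+\rho(s_i)\big(g_{s_i}(\theta_i)-g_{s_i}(\theta_i^\circ)\big)\Big).$$

The terms with $i<h$ have the same expectation under $W_u$ and $W_{-u}$. For $i\ge h$, the vector $z_i$ is independent of $s_i$ under both. By (1), the conditional mean of term $i$ given $s_i$ is at least $\beta\rho(s_i)\|e_i\|$ under $W_u$, and at most $-\beta\rho(s_i)\|e_i\|$ under $W_{-u}$. Keeping only $i=h$ gives

$$2\beta\,\mathbb E^\pi[\rho(s_h)]\,\|e_h\|\le G(\theta,u)-G(\theta^\circ,u)\le14\eta.$$

Every survivor therefore satisfies

$$\mathbb E^\pi[\rho(s_h)]\,\|\theta_h-\theta_h^*\|\le\frac{8\eta}\beta=\frac\epsilon{12H}. \tag{9}$$

**The procedure.** Run $\lceil H\log_2(24H/\epsilon)\rceil+1$ rounds, stopping early if no candidate remains. In each round, choose a survivor $\theta$, record its greedy policy $\pi$, and test $\pi$ at every step.

Suppose $\pi$ is not $\epsilon/2$-optimal. Lemma 7 gives a step $h$ with

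$$\mathbb E^\pi[\rho(s_h)]\,\|\theta_h-\theta_h^*\|>\frac{\epsilon}{6H}.$$

Then $\mathbb E^\pi[\rho(s_h)]>\epsilon/(12H)$, and by (9) this expectation is more than twice its value under every policy tested earlier in the run. Since it is at most one, this can happen at most $\log_2(24H/\epsilon)$ times for each $h$. Some recorded policy is therefore $\epsilon/2$-optimal.

Finally, estimate within $\epsilon/4$ the value of every policy recorded for every $\xi$, and return the best. There are polynomially many tests and evaluations, so a union bound completes the proof. ∎
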